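\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{amsfonts}
\newcommand{\ve}[1]{{\bf #1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\sloppy
\title{The Degrees-of-Freedom Region of Asymmetric Compute-and-Forward for Generic Channels and Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Gaussian network in which the transmitters know the channel and each relay must decode a prescribed linear combination of the messages. For a generic channel matrix of rank $r$ and a generic real coefficient matrix of rank $\rho\le r$, we determine the whole degrees-of-freedom region. Its equal-rate point is $r/(2r-\rho)$ per user. Integer coefficient matrices of rank $\rho$ attain this region within a factor $1-\epsilon$, outside a proper algebraic set that depends on $\epsilon$. By comparison, with at least two relays and nonzero coefficients, the scaled lattice scheme of Zhu and Gastpar gives one degree of freedom in total on almost every channel.
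\end{abstract}

\section{Introduction}
In compute-and-forward \cite{NG}, $K$ users transmit over a Gaussian network with channel matrix $\ve H$, and $M$ relays decode the linear combinations specified by a coefficient matrix $\ve A$. Zhu and Gastpar \cite[Thms.~1 and 2]{ZG} used channel state information at the transmitters (CSIT) to scale each user's lattice, and obtained an achievable region with unequal rates. Later work added the decoding of several combinations \cite{NCNC} and general input distributions \cite{LFPNG}. One scaling factor per user can match the channel to one relay, but usually not to two.

Some multi-relay problems are understood at high SNR. For almost every $K\times K$ channel, each user can have one degree of freedom (DoF) if the scheme may choose the functions \cite{NW}, and one half if $\ve A$ is the identity \cite{MGMK}. For relays that all want the same sum, Suh, Goela and Gastpar \cite{SGG} proved a normalized upper bound $K/(2K-1)$ for non-degenerate symmetric deterministic networks and found the capacity for $K=2$. Dong, Sun and Jafar \cite{DSJ} solved an analog version with two transmitters and two receivers, obtaining $2/3$ DoF for generic single-antenna channels.

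This paper treats any number of users and relays, unequal rates, and different prescribed functions at different relays. The main result, Theorem~\ref{thm:main}, gives the DoF region when $\ve H$ and $\ve A$ are generic of ranks $r\ge\rho$. It thus replaces the multi-relay region of \cite{ZG} by one that is optimal at high SNR. We know of no earlier result that gives this dependence on the rank of $\ve A$. Theorem~\ref{thm:matroid} gives the equal-rate DoF for $K\ge M$ when the demands obey arbitrary integer linear relations and are otherwise generic. Theorem~\ref{thm:every} gives bounds for individual integer matrices. All results concern DoF, and we claim no improvement for a single relay or at moderate SNR.

The idea is to pass a polynomial curve of matrices through $\ve H$ which also meets, at several points, the family to which $\ve A$ belongs. Each such point carries one stream of computations, and the degree of the curve is the overhead.

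Throughout, $[a:b]=\{a,\ldots,b\}$, $x^+=\max\{x,0\}$, and logarithms are binary.

\section{Problem statement}
We use the model of \cite{ZG}. Over $n$ channel uses, relay $m\in[1:M]$ observes
\[
\ve y_m=\sum_{k=1}^K h_{mk}\ve x_k+\ve z_m ,
\]
where the real matrix $\ve H=(h_{mk})$ is known everywhere and the $\ve z_m$ are independent standard Gaussian vectors. The messages $\ve t_k$ are independent and uniform on finite codebooks $\mathcal C_k\subset\mathbb R^n$, which are part of the design. The input $\ve x_k$ is a function of $\ve t_k$ with $\mathbb E\norm{\ve x_k}^2\le nP$. Relay $m$ must recover
\[
\ve f_m=\sum_{k=1}^K a_{mk}\ve t_k .
\]
In \cite{ZG} the matrix $\ve A=(a_{mk})$ is integral. As in \cite{NW}, we also allow real entries.

A computation rate tuple $(R_1,\ldots,R_K)$ is \emph{achievable} if for all large $n$ there are codes with $\log|\mathcal C_k|\ge nR_k$, and the probability that some relay errs tends to zero. The \emph{DoF region} $\mathcal D(\ve H,\ve A)$ consists of all $\ve d\ge\ve 0$ for which there are achievable tuples with $R_k\ge\frac{d_k}{2}\log P-o(\log P)$. It is closed, convex by time sharing, and closed under decreasing coordinates. Scaling a row or a column of $\ve A$ by a nonzero number does not change it, since we can rescale $\ve f_m$ or $\mathcal C_k$. We write $d_{\rm sym}$ for the largest $d$ with $(d,\ldots,d)\in\mathcal D(\ve H,\ve A)$.

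A \emph{family} $\mathcal V$ is the set of values, at real arguments, of an $M\times K$ matrix of polynomials over $\mathbb Q$. The main example is
\[
\mathcal V_\ell=\{\ve U\ve V:\ \ve U\in\mathbb R^{M\times\ell},\ \ve V\in\mathbb R^{\ell\times K}\},
\]
the matrices of rank at most $\ell$. A \emph{test} for $\mathcal V$ is a polynomial over $\mathbb Q$ in the $MK$ entries that does not vanish on all of $\mathcal V$. A matrix \emph{passes} the test if the polynomial is nonzero there. A finite product of tests is a test.

A statement holds for \emph{typical} $(\ve H,\ve A)\in\mathcal V\times\mathcal U$ if there is one test for each family such that it holds whenever both matrices pass. A member of a family is \emph{generic} if it passes every test. Since there are countably many tests, $\ve U\ve V$ is generic in $\mathcal V_\ell$ for almost every $(\ve U,\ve V)$. A generic member of $\mathbb R^{M\times K}$ is a matrix with algebraically independent entries.

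Typical statements also cover most integer matrices. If the entries of $\ve U$ and $\ve V$ are independent and uniform on $[-L:L]$, then $\ve U\ve V$ fails a given test with probability $O(1/L)$, by the Schwartz--Zippel lemma.

\section{Code construction}
We first reduce the problem to the design of finite alphabets. Reductions of this type for interference channels appear in \cite{WSV,SB}. We give a direct proof for computation.

\begin{lemma}\label{lem:code}
For each $k$, let $\mathcal W_k$ be a finite set with a map $x_k:\mathcal W_k\to\mathbb R$ and an injective label map $\ell_k:\mathcal W_k\to\mathbb R$. For $w_k\in\mathcal W_k$ put
\[
\xi_m=\sum_k h_{mk}x_k(w_k),\qquad \varphi_m=\sum_k a_{mk}\ell_k(w_k).
\]
Suppose that each $\xi_m$ takes at most $Y\ge2$ values and determines $\varphi_m$. Then $(\log|\mathcal W_k|/\log Y)_k\in\mathcal D(\ve H,\ve A)$.
\end{lemma}

\begin{IEEEproof}
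Fix $\eta\in(0,1/4)$. We use words of length $L$ and apply maps to them symbol by symbol.

\emph{Codebooks.} The numbers $a_{mk}\ell_k(w)$ generate a free abelian group of finite rank. Hence there are a prime $p$ and a homomorphism $\pi$ from this group to $\mathbb F_p$ that is injective on the possible values of each $\varphi_m$. Neither depends on $\eta$.

Let $\mathcal N\subset\mathbb F_p^L$ be a maximal subspace with no nonzero word of weight below $2\eta L$. By maximality, each coset contains a word of weight below $2\eta L$. So there are at most $2^{L\psi}$ cosets, where $\psi=h_2(2\eta)+2\eta\log p$ and $h_2$ is the binary entropy.

Classify the words $\ve w\in\mathcal W_k^L$ by the $M$ cosets containing $\pi(a_{mk}\ell_k(\ve w))$, $m\in[1:M]$. User $k$ keeps a largest class, which has at least $|\mathcal W_k|^L2^{-ML\psi}$ words. Choose one linear map $\mathbb R^L\to\mathbb R^n$ that is injective on each set $\ell_k(\mathcal W_k)^L$, and let $\mathcal C_k$ be the image of the retained label words. Then $\ve f_m$ is the image of the word $\boldsymbol\varphi_m$.

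The coset of $\pi(\boldsymbol\varphi_m)$ does not depend on the messages. Therefore two distinct possible words $\boldsymbol\varphi_m$ differ in at least $2\eta L$ places, and it suffices to find $\boldsymbol\xi_m$ with fewer than $\eta L$ symbol errors.

\emph{Transmission.} Let $b>0$ bound all $|x_k(w)|$, and let $\delta>0$ be a lower bound on the gap between distinct values of any $\xi_m$. User $k$ sends $\ve F x_k(\ve w_k)$, where the common $n\times L$ matrix $\ve F$ has independent centered Gaussian entries of variance $P/(4KLb^2)$. Relay $m$ receives $\ve F\boldsymbol\xi_m+\ve z_m$ and uses nearest-neighbor decoding over the at most $Y^L$ words. A word $\boldsymbol\xi'$ at Hamming distance at least $\eta L$ from $\boldsymbol\xi_m$ is chosen with probability at most
\[
\mathbb E\, e^{-\norm{\ve F(\boldsymbol\xi'-\boldsymbol\xi_m)}^2/8}\le(1+cP)^{-n/2},\quad c=\frac{\eta\delta^2}{16Kb^2}.
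\]
Take $L=\lfloor(1-\eta)n\log(1+cP)/(2\log Y)\rfloor$. By the union bound, the mean error probability is at most $M(1+cP)^{-\eta n/2}$. The mean energy of each user is at most $nP/(4K)$. By Markov's inequality, some $\ve F$ meets all power constraints and has at most four times the mean error probability.

The resulting DoF are at least $(1-\eta)(\log|\mathcal W_k|-M\psi)/\log Y$. Let $\eta\to0$.
\end{IEEEproof}

Our alphabets will consist of polynomials, and we need evaluation points that keep them distinct. Say that a matrix $\boldsymbol\Psi(\theta)$ of polynomials over $\mathbb Q$ \emph{parametrizes} a family $\mathcal V$ if its values at real $\theta$ form a dense subset of $\mathcal V$. A polynomial $\Delta$ over $\mathbb Q$ is then a test for $\mathcal V$ exactly when $\Delta(\boldsymbol\Psi)\ne0$ in $\mathbb Q[\theta]$.

\begin{lemma}\label{lem:lift}
Let $\boldsymbol\Psi$ parametrize $\mathcal V$, and let $q\in\mathbb Q[\theta]$ be nonzero. There is a test for $\mathcal V$ such that every $\ve X\in\mathcal V$ passing it equals $\boldsymbol\Psi(\theta^*)$ for a complex point $\theta^*$ with $q(\theta^*)\ne0$.
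\end{lemma}

\begin{IEEEproof}
We use the following fact \cite[Prop.~5.23]{AM}. Let $R\subset R'$ be integral domains, with $R'$ finitely generated over $R$, and let $0\ne q\in R'$. Then there is $0\ne q_0\in R$ such that every homomorphism $R\to\mathbb C$ that is nonzero at $q_0$ extends to a homomorphism $R'\to\mathbb C$ that is nonzero at $q$.

Take $R'=\mathbb Q[\theta]$, and let $R$ be generated over $\mathbb Q$ by the entries of $\boldsymbol\Psi$. Then $q_0=\Delta(\boldsymbol\Psi)$ for a test $\Delta$. Every relation among the entries of $\boldsymbol\Psi$ holds on $\mathcal V$, so $\Psi_{mk}\mapsto X_{mk}$ defines a homomorphism on $R$. If $\Delta(\ve X)\ne0$, extend it, and let $\theta^*$ be the image of $\theta$.
\end{IEEEproof}

\section{A polynomial compute-and-forward scheme}
Let $\theta=(\theta_1,\ldots,\theta_D)$ and $\tau$ be indeterminates. Each symbol is a polynomial in $(\theta,\tau)$. One evaluation of it gives the channel signal, and $J$ other evaluations give the message. The use of a large box of monomials, which multiplication barely enlarges, comes from interference alignment \cite{CJ,MGMK} and was brought to computation in \cite{NW}.

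\begin{theorem}\label{thm:scheme}
Let $\mathcal V,\mathcal U$ be families, and let $J,N\ge1$ and $n_k\in[0:J]$ be integers. Suppose that an $M\times K$ matrix $\ve G$ over $\mathbb Z[\theta,\tau]$ has these properties:
\begin{enumerate}
\item column $k$ has degree at most $N-n_k$ in $\tau$;
\item $\ve G(\theta,\tau)$ parametrizes $\mathcal V$;
\item for each $j\in[1:J]$ there are invertible rational diagonal matrices $\ve D_j,\ve E_j$ such that $\ve D_j^{-1}\ve G(\theta,j)\ve E_j^{-1}$ parametrizes $\mathcal U$.
\end{enumerate}
Then for each $\epsilon\in(0,1)$, typical $(\ve H,\ve A)\in\mathcal V\times\mathcal U$ satisfy
\[
(1-\epsilon)(n_1,\ldots,n_K)/N\in\mathcal D(\ve H,\ve A).
\]
\end{theorem}

\begin{IEEEproof}
Let $\mathcal W_k$ consist of the polynomials with coefficients in $[0:Q-1]$, degree below $T$ in each $\theta_i$, and degree below $n_k$ in $\tau$. If $n_k=0$, this means $\mathcal W_k=\{0\}$. Thus $|\mathcal W_k|=Q^{n_kT^D}$. Put
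\[
g_m=\sum_k G_{mk}w_k\in\mathbb Z[\theta,\tau].
\]
There is an integer $c\ge1$, depending only on $\ve G$, such that $g_m$ has degree below $T+c$ in each $\theta_i$ and coefficients of absolute value below $cQ$. Its degree in $\tau$ is below $N$. So $g_m$ takes at most $Y=(2cQ)^{N(T+c)^D}$ values. Fix $T$ and $Q$ so large that
\begin{equation}\label{eq:ratio}
\log|\mathcal W_k|/\log Y\ge(1-\epsilon)n_k/N\quad\text{for all }k.
\end{equation}

\emph{Signals.} Let $q(\theta,\tau)$ be the product, over all $m$, of all nonzero differences of two possible polynomials $g_m$. By Lemma~\ref{lem:lift}, each $\ve H$ passing a suitable test equals $\ve G(\theta^*,\tau^*)$ with $q(\theta^*,\tau^*)\ne0$. Choose an $\mathbb R$-linear map $\lambda:\mathbb C\to\mathbb R$ that is injective on the finitely many numbers $g_m(\theta^*,\tau^*)$, and set $x_k(w)=\lambda(w(\theta^*,\tau^*))$. Since $\ve H$ is real,
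\[
\sum_k h_{mk}x_k(w_k)=\lambda\big(g_m(\theta^*,\tau^*)\big).
\]
This number takes at most $Y$ values and determines the polynomial $g_m$.

\emph{Labels.} Let $q'(\theta)$ be the product of all nonzero polynomials $w(\theta,j)-w'(\theta,j)$, over all $k$, $j$ and $w,w'\in\mathcal W_k$. Apply Lemma~\ref{lem:lift} for each $j$ and multiply the tests. If $\ve A$ passes, there are points $\theta^{(j)}$ with
\[
\ve G(\theta^{(j)},j)=\ve D_j\ve A\ve E_j,\qquad q'(\theta^{(j)})\ne0.
\]
Define $\tilde\ell_k(w)=\big((\ve E_j)_{kk}\,w(\theta^{(j)},j)\big)_{j}\in\mathbb C^J$. A nonzero difference $w-w'$ has degree below $J$ in $\tau$, so it remains a nonzero polynomial in $\theta$ at some $\tau=j$. Hence $\tilde\ell_k$ is injective. Moreover,
\[
\sum_k a_{mk}\tilde\ell_k(w_k)=\big(g_m(\theta^{(j)},j)/(\ve D_j)_{mm}\big)_j
\]
is determined by $g_m$. Compose all $\tilde\ell_k$ with one $\mathbb R$-linear map $\mathbb C^J\to\mathbb R$ that keeps them injective. Lemma~\ref{lem:code} and \eqref{eq:ratio} finish the proof.
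\end{IEEEproof}

\section{The degrees-of-freedom region}
We start with an outer bound. It adapts the argument of \cite{SGG} to Gaussian noise, unequal rates and arbitrary rank.

\begin{lemma}\label{lem:outer}
Let $\mathcal M\subset[1:M]$ and $S\subset[1:K]$ both have size $s\ge1$. Suppose that the submatrix $\ve H_{\mathcal M,S}$ is invertible, and that $\ve A_{\mathcal M,S}$ has rank $\rho'$ and no zero entry. Then every $\ve d\in\mathcal D(\ve H,\ve A)$ satisfies
\[
\sum_{k\in S}d_k+(s-\rho')\max_{k\in S}d_k\le s .
\]
\end{lemma}

\begin{IEEEproof}
Fix $P$ and codes with vanishing error probability, and let $R_k$ be their rates. The constants in $O(n)$ below do not depend on $P$. Reveal the messages outside $S$ to the relays and delete their terms from $\ve y_m$ and $\ve f_m$. They are independent of what remains.

For $m\in\mathcal M$ and $k\in S$ we have $a_{mk}\ne0$, so $\ve t_k$ can be decoded from $\ve y_m$ and the other messages. Fano's inequality shows that $R_k$ is bounded in $n$, and then that
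\[
H(\ve t_k\,|\,h_{mk}\ve x_k+\ve z_m)=o(n),\qquad H(\ve f_m|\ve y_m)=o(n).
\]
For standard Gaussian $\ve z$ and $\gamma>0$,
\[
I(\ve t_k;\gamma\ve x_k+\ve z)=h(\ve x_k+\ve z/\gamma)-h(\ve z)+n\log\gamma .
\]
The left side is nondecreasing in $\gamma$, and the first term on the right is nonincreasing. Changing the gain by a fixed factor therefore changes the information by $O(n)$. Hence
\begin{equation}\label{eq:gain}
H(\ve t_k\,|\,\gamma\ve x_k+\ve z)=O(n)\quad\text{for each fixed }\gamma\ne0 .
\end{equation}
Inverting $\ve H_{\mathcal M,S}$ turns $\ve y_{\mathcal M}$ into such an observation for each $k\in S$. So
\begin{equation}\label{eq:sum}
n\sum_{k\in S}R_k\le I(\ve t_S;\ve y_{\mathcal M})+O(n)\le h(\ve y_{\mathcal M})+O(n).
\end{equation}

Let $\mathcal B\subset\mathcal M$ index a row basis of $\ve A_{\mathcal M,S}$. For $m\in\mathcal M\setminus\mathcal B$, the vector $\ve f_m$ is a function of $\ve f_{\mathcal B}$, so $H(\ve f_m|\ve y_{\mathcal B})=o(n)$. Conditioning on all messages but one gives $H(\ve f_m)\ge n\max_{k\in S}R_k$. Thus
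\begin{align*}
h(\ve y_m|\ve y_{\mathcal B})&\le h(\ve y_m|\ve f_m)+H(\ve f_m|\ve y_{\mathcal B})\\
&=h(\ve y_m)-H(\ve f_m)+o(n)\\
&\le h(\ve y_m)-n\max_{k\in S}R_k+o(n).
\end{align*}
Use this for the $s-\rho'$ relays outside $\mathcal B$ in \eqref{eq:sum}, and bound every $h(\ve y_m)$ by $\frac n2\log(1+P)+O(n)$. Divide by $n$, let $n\to\infty$, and then let $P\to\infty$.
\end{IEEEproof}

For $1\le\rho\le r\le\min\{K,M\}$, let $\mathcal P_{r,\rho}$ be the set of $\ve d\ge\ve 0$ such that
\begin{equation}\label{eq:region}
\sum_{k\in S}d_k+(|S|-\rho)^+\max_{k\in S}d_k\le|S|
\end{equation}
for all $S\subset[1:K]$ with $1\le|S|\le r$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $1\le\rho\le r\le\min\{K,M\}$. For each $\epsilon\in(0,1)$, typical $(\ve H,\ve A)\in\mathcal V_r\times\mathcal V_\rho$ satisfy
\[
(1-\epsilon)\mathcal P_{r,\rho}\subset\mathcal D(\ve H,\ve A)\subset\mathcal P_{r,\rho}.
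\]
If $\ve H$ is generic in $\mathcal V_r$ and $\ve A$ is generic in $\mathcal V_\rho$, then
\[
\mathcal D(\ve H,\ve A)=\mathcal P_{r,\rho},\qquad d_{\rm sym}=\frac{r}{2r-\rho}.
\]
\end{theorem}

\begin{IEEEproof}
The minors of $\ve H$ of order at most $r$ and the entries of $\ve A$ are tests. So Lemma~\ref{lem:outer} gives the outer inclusion. For the inner one we construct finitely many points and then time-share.

\emph{The curves.} Fix integers $0\le u<\rho\le s\le r$ and put $J=s-u$. For $j\in[1:J]$, let $I_j$ consist of $[1:u]$ and the $\rho-u$ cyclically consecutive elements of $[u+1:s]$ that start at $u+j$. Then $|I_j|=\rho$. For $i\in[1:r]$ let
\[
p_i(\tau)=\prod_{j:\,i\notin I_j}(\tau-j).
\]
Its degree is
\[
\delta_i=\begin{cases}0,&i\le u,\\ s-\rho,&u<i\le s,\\ s-u,&s<i\le r.\end{cases}
\]
Put $\delta_k=\delta_r$ for $k>r$. The sequence $\delta_k$ is nondecreasing. Define
\begin{equation}\label{eq:curve}
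\ve G=\ve U\,\diag\big(p_1(\tau),\ldots,p_r(\tau)\big)\,\ve V ,
\end{equation}
where $\ve U$ is $M\times r$ and $\ve V$ is $r\times K$. We set $V_{ik}=0$ if $\delta_i>\delta_k$. All other entries of $\ve U$ and $\ve V$ are distinct indeterminates and form $\theta$. Column $k$ of $\ve G$ has degree at most $\delta_k$ in $\tau$. So property 1 of Theorem~\ref{thm:scheme} holds with $N=J+\delta_1$ and $n_k=N-\delta_k\in[0:J]$.

By Gaussian elimination, the products of an $M\times\ell$ matrix with an $\ell\times K$ matrix that is zero below its diagonal are dense in $\mathcal V_\ell$. All $V_{ik}$ with $i\le k$ are free and all $p_i(0)$ are nonzero, so $\ve G$ parametrizes $\mathcal V_r$.

At $\tau=j$, exactly the $\rho$ indices in $I_j$ survive in \eqref{eq:curve}. The first $u$ surviving rows of $\ve V$ are entirely free, and the others are free in all columns $k>u$. These rows can thus form any $\rho\times K$ matrix that is zero below its diagonal. So $\ve G(\theta,j)$ parametrizes $\mathcal V_\rho$.

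By Theorem~\ref{thm:scheme}, typical pairs achieve $1-\epsilon$ times the point $\ve d^{u,s}=(n_k/N)_k$. For $k\le r$ its coordinates are
\[
d^{0,s}_k=\begin{cases}s/(2s-\rho),&k\le s,\\ (s-\rho)/(2s-\rho),&k>s,\end{cases}
\]
and, for $u\ge1$,
\[
d^{u,s}_k=\begin{cases}1,&k\le u,\\ (\rho-u)/(s-u),&u<k\le s,\\ 0,&k>s.\end{cases}
\]
All later coordinates equal the $r$-th. Both families are invariant under column permutations, so the same holds for every reordering of the users. Only finitely many tests are involved.

\emph{Time sharing.} Let $\ve d\in\mathcal P_{r,\rho}$ with $d_1\ge\dots\ge d_K$. We show that a convex combination of the $\ve d^{u,s}$ dominates $\ve d$. It suffices to check the first $r$ coordinates.

If $d_1\le1/2$, then $\ve d\le\ve d^{0,r}$. Otherwise put $\mu_0=1-d_1\ge0$ and $c_k=(d_k-\mu_0)^+$ for $k\in[1:r]$. We claim that
\[
\sum_{k=1}^r c_k\le\rho d_1=\rho(\mu_0+c_1).
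\]
Let $S=\{k:c_k>0\}$. If $|S|\le\rho$, the claim follows from $c_k\le d_1$. If $|S|>\rho$, it is a rearrangement of \eqref{eq:region}.

Put $c_{r+1}=0$ and $\mu_i=c_i-c_{i+1}$ for $i\in[1:r]$. Then $\boldsymbol\mu\ge\ve 0$ and
\begin{equation}\label{eq:mu}
2\mu_0+\sum_{i=1}^r\mu_i=1,\qquad\sum_{i=0}^r(i-\rho)\mu_i\le0 .
\end{equation}
Also $d_k\le\Phi_k(\boldsymbol\mu):=\mu_0+\sum_{i=k}^r\mu_i$. As $\Phi$ is linear, it remains to examine the vertices of the polytope \eqref{eq:mu}, which is a simplex cut by a half-space. They are of two kinds.

In the first kind a single $\mu_i$ is nonzero, with $i\le\rho$. Then $\Phi$ is dominated by $\ve d^{0,r}$ if $i=0$, and by $\ve d^{0,\rho}$ otherwise. In the second kind only $\mu_u$ and $\mu_s$ are nonzero, with $u<\rho<s$ and $\mu_u:\mu_s=(s-\rho):(\rho-u)$. The normalization in \eqref{eq:mu} then gives $\Phi_k=d_k^{u,s}$. This proves the inner inclusion.

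Generic matrices pass the tests for every $\epsilon$, and $\mathcal D$ is closed, so equality holds for them. For equal rates, \eqref{eq:region} is tightest at $|S|=r$.
\end{IEEEproof}

\begin{remark}
The rates of \cite[Thm.~2]{ZG} are $\min_m[\frac12\log(\beta_k^2/\nu_m)]^+$, where $\beta_k>0$, $\tilde{\ve a}_m=(\beta_ka_{mk})_k$, $\ve h_m$ is row $m$ of $\ve H$, and
\[
\nu_m=\norm{\tilde{\ve a}_m}^2-\frac{P(\ve h_m^T\tilde{\ve a}_m)^2}{1+P\norm{\ve h_m}^2}\ge\min_\alpha\norm{\alpha\ve h_m-\tilde{\ve a}_m}^2 .
\]
Let $M\ge2$ and let $\ve A$ have no zero entry. If users $k\ne l$ both get rate at least $R>0$, there are $\alpha_m$ with $|\alpha_mh_{mi}/\beta_i-a_{mi}|\le2^{-R}$ for $i=k,l$. Letting $R\to\infty$ forces
\[
a_{1k}a_{2l}h_{1l}h_{2k}=a_{1l}a_{2k}h_{1k}h_{2l},
\]
which fails for almost every $\ve H$. That scheme therefore gives $\sum_kd_k\le1$, even with time sharing and with $\beta_k$ depending on $P$. In $\mathcal P_{r,\rho}$ the sum reaches $Kr/(2r-\rho)>K/2$.
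\end{remark}

In a generic matrix of rank $\rho$, any $\rho$ rows are independent. We next allow arbitrary integer relations among the demands. For an integer matrix $\ve B$ with $M$ rows, none of them zero, define
\[
\kappa=\max_{\emptyset\ne\mathcal M\subset[1:M]}\frac{|\mathcal M|}{\rank\ve B_{\mathcal M}},
\]
where $\ve B_{\mathcal M}$ consists of the rows in $\mathcal M$. Let $\mathcal U_{\ve B}$ be the family of $M\times K$ matrices $\ve B\ve C$ with $\ve C$ real.

\begin{theorem}\label{thm:matroid}
Let $K\ge M$. For each $\epsilon\in(0,1)$, typical $(\ve H,\ve A)\in\mathbb R^{M\times K}\times\mathcal U_{\ve B}$ satisfy
\[
(1-\epsilon)\frac{\kappa}{2\kappa-1}\le d_{\rm sym}\le\frac{\kappa}{2\kappa-1}.
\]
If both matrices are generic in their families, the upper bound is attained.
\end{theorem}

\begin{IEEEproof}
For the upper bound, apply Lemma~\ref{lem:outer} to a maximizing $\mathcal M$ and any $S$ of the same size. Here $\rho'\le|\mathcal M|/\kappa$, and the entries of $\ve A$ are tests because $\ve B$ has no zero row.

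For the lower bound write $\kappa=J/c$ with positive integers $J,c$, and put $e=J-c\ge0$. The Rado--Horn theorem \cite{Horn} states that a finite list of vectors splits into $J$ independent parts if every sublist $X$ has $|X|\le J\rank X$. Apply it to $c$ copies of each row of $\ve B$, and extend each part to a row basis. We obtain bases $I_1,\ldots,I_J\subset[1:M]$ such that each $m$ lies outside at most $e$ of them.

Let $\mathcal L$ be the column space of $\ve B$. For each $j$, it is defined by rational equations $x_m=\sum_{i\in I_j}c^j_{mi}x_i$, $m\notin I_j$. Define
\[
\Lambda_j(\ve x)=\Big(x_m-\gamma\sum_{i\in I_j}c^j_{mi}x_i\Big)_{m\notin I_j}.
\]
Consider the linear map $\ve q\mapsto(\Lambda_j(\ve q(j)))_{j\in[1:J]}$ on vectors of $M$ polynomials in $\tau$ of degree below $e$. For $\gamma=0$ it is onto, by interpolation. It is therefore onto for some rational $\gamma\ne0$, which we fix. The kernel of $\Lambda_j$ is $\ve D_j\mathcal L$, where $\ve D_j$ is diagonal with entries $1$ on $I_j$ and $\gamma$ elsewhere.

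Let $\mathcal S$ be the space of polynomial vectors $\ve p$ of degree at most $e$ with $\Lambda_j(\ve p(j))=\ve 0$ for all $j\in[1:J]$. Take either $j_0=0$ and any $\ve x\in\mathbb R^M$, or $j_0\in[1:J]$ and any $\ve x\in\ve D_{j_0}\mathcal L$. Choose $\ve q$ of degree below $e$ with
\[
\Lambda_j(\ve q(j))=-\Lambda_j(\ve x)/(j-j_0)\quad\text{for all }j\ne j_0 .
\]
Then $\ve p=\ve x+(\tau-j_0)\ve q$ lies in $\mathcal S$, and $\ve p(j_0)=\ve x$. So evaluation maps $\mathcal S$ onto $\mathbb R^M$ at $\tau=0$, and onto $\ve D_j\mathcal L$ at $\tau=j$.

Choose a basis of $\mathcal S$ with integer coefficients. Let each column of $\ve G$ be a combination of this basis with its own indeterminate weights. Theorem~\ref{thm:scheme} applies with $n_k=J$ and $N=J+e$, and $J/(J+e)=\kappa/(2\kappa-1)$.
\end{IEEEproof}

The last result needs no test on $\ve A$.

\begin{theorem}\label{thm:every}
Let $\ve H$ have algebraically independent entries, let $r=\min\{K,M\}$, and let $\ve A$ be any integer matrix with no zero row or column. If $\ve A$ has no zero entry, then
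\[
\mathcal P_{r,1}\subset\mathcal D(\ve H,\ve A)\subset\mathcal P_{r,\rank\ve A}.
\]
If $\ve A$ has a zero entry, then $d_{\rm sym}=1/2$.
\end{theorem}

\begin{IEEEproof}
Suppose there is no zero entry. Lemma~\ref{lem:outer} gives the outer bound. For the inner bound, take the curves \eqref{eq:curve} with $\rho=1$, in each order of the users, and multiply them entrywise by $\ve A$. The degrees are unchanged, and each curve still parametrizes $\mathbb R^{M\times K}$. At $\tau=j$ it parametrizes the family of matrices $\ve D\ve A\ve E$ with $\ve D,\ve E$ diagonal. A generic member of this family has $\ve D,\ve E$ invertible, so it has the same DoF region as $\ve A$. Apply Theorem~\ref{thm:scheme}, time-share as before, and let $\epsilon\to0$.

Now suppose $a_{mk}=0$. Theorem~\ref{thm:scheme} gives $d_{\rm sym}\ge1/2$ with $\mathcal U=\{\ve A\}$, $N=2$, $J=n_1=\dots=n_K=1$ and $\ve G=\ve A+(\tau-1)\boldsymbol\Theta$, where $\boldsymbol\Theta$ is a matrix of indeterminates. For the converse, choose $l$ with $a_{ml}\ne0$ and reveal all messages except $\ve t_k,\ve t_l$. Then $H(\ve t_l|\ve y_m)=o(n)$. The proof of \eqref{eq:gain} needs only one nonzero entry in column $k$, so $H(\ve t_k|\ve y_m,\ve t_l)=O(n)$. Hence $R_k+R_l\le\frac12\log(1+P)+O(1)$.
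\end{IEEEproof}

\begin{remark}
The value $1/2$ and its converse argument are familiar from the interference channel \cite{CJ,MGMK}. The same value appears for two-cell analog computation in \cite{LKH}. Theorem~\ref{thm:every} gives the exact region for every rank-one integer matrix without zero entries. For a given integer matrix of higher rank, we obtain only the bounds stated above.
\end{remark}

\section{Examples}
In the examples, $\ve H$ is generic in $\mathbb R^{M\times K}$ and $\ve A$ is generic in the stated family.

\textbf{Example 1: Three users and three relays.}

Order the users so that $d_1\ge d_2\ge d_3$. For $\ve A\in\mathcal V_\rho$, Theorem~\ref{thm:main} gives the following regions.
\[
\begin{array}{c|l|c}
\rho&\text{constraints}&d_{\rm sym}\\ \hline
1&2d_1+d_2\le2,\ \ 3d_1+d_2+d_3\le3&3/5\\
2&d_1\le1,\ \ 2d_1+d_2+d_3\le3&3/4\\
3&d_1\le1&1
\end{array}
\]
For $\rho=2$, the equal-rate point comes from the line $\ve U\diag(\tau-2,\tau-3,\tau-1)\ve V$. It has degree one and drops to rank two three times, so three streams occupy four dimensions. Decoding all messages at each relay gives $1/3$ per user.

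\textbf{Example 2: One user at full rate.}

Let $M=3$ and $K\ge4$, and require $d_1=1$. For $\rho=1$, every other user has zero DoF. For $\rho=2$, the point $\ve d^{1,3}=(1,\frac12,\ldots,\frac12)$ is achievable, however large $K$ is. Time sharing between equal-rate schemes on subsets of the users cannot reach it. Each such scheme would have to give one DoF to its active users, so it could serve at most two of them, while this point has sum greater than two.

\textbf{Example 3: Groups of relays.}

Let $K\ge M$ and split the relays into groups. Relays in one group want the same function, and the functions of different groups are independent. Each row of $\ve B$ is then a unit vector, and $\kappa$ is the size $g$ of the largest group. Theorem~\ref{thm:matroid} gives $d_{\rm sym}=g/(2g-1)$, whatever the number of groups.

\begin{thebibliography}{99}
\bibitem{NG} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
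\bibitem{ZG} J. Zhu and M. Gastpar, ``Asymmetric compute-and-forward with CSIT,'' arXiv:1401.3189, 2014.
\bibitem{NCNC} B. Nazer, V. Cadambe, V. Ntranos, and G. Caire, ``Expanding the compute-and-forward framework: Unequal powers, signal levels, and multiple linear combinations,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{LFPNG} S. H. Lim, C. Feng, A. Pastore, B. Nazer, and M. Gastpar, ``A joint typicality approach to algebraic network information theory,'' arXiv:1606.09548, 2016.
\bibitem{NW} U. Niesen and P. Whiting, ``The degrees of freedom of compute-and-forward,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{MGMK} A. S. Motahari, S. Oveis-Gharan, M.-A. Maddah-Ali, and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{SGG} C. Suh, N. Goela, and M. Gastpar, ``Computation in multicast networks: Function alignment and converse theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
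\bibitem{DSJ} Y. Dong, H. Sun, and S. A. Jafar, ``Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers,'' arXiv:2606.06770, 2026.
\bibitem{WSV} Y. Wu, S. Shamai, and S. Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{SB} D. Stotz and H. B\"olcskei, ``Characterizing degrees of freedom through additive combinatorics,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{AM} M. F. Atiyah and I. G. Macdonald, \emph{Introduction to Commutative Algebra}. Addison-Wesley, 1969.
\bibitem{CJ} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{Horn} A. Horn, ``A characterization of unions of linearly independent sets,'' \emph{J. London Math. Soc.}, vol.~30, 1955.
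\bibitem{LKH} Q. Lan, H. S. Kang, and K. Huang, ``Simultaneous signal-and-interference alignment for two-cell over-the-air computation,'' arXiv:2001.03309, 2020.
\end{thebibliography}

\end{document}
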